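# Moment Propagation for Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic approximations such as expectation propagation and Gaussian moment propagation combine one global Gaussian with low-dimensional non-Gaussian integrals. Published guarantees for such methods need a nearly Gaussian posterior or a design of a special form. We show that this way of computing can be made accurate for every well-conditioned design. We consider posteriors that are the product of a Gaussian factor and univariate log-concave factors. We prove that the non-Gaussian factors change the posterior precision by a matrix that is nearly sparse, however dense the design. We then prove that a simpler posterior with the same non-Gaussian factors has nearly the correct marginals whenever a Gaussian update of its first two moments moves each of them only slightly. Finally, we give an algorithm that finds such a posterior. For any fixed tolerance, it attains that average marginal error in total variation using $O(p^3)$ operations and $O(p)$ integrals whose dimension does not depend on the number of parameters $p$. The results cover Bayesian Lasso, probit and logistic regression with $p$ proportional to the sample size, correlated predictors and arbitrary responses.

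## 1 Introduction

Marginal posterior distributions are the usual output of a Bayesian analysis, and each is a high-dimensional integral. Many deterministic methods approximate them by dividing the work in two. A joint Gaussian accounts for dependence, and small integrals account for departures from normality. Expectation propagation (EP; Minka, 2001) is the best known example.

Ormerod et al. (2022) made this division the basis of moment propagation (MP). Their Gaussian variant (GMP) forms a local non-Gaussian density for each parameter and passes its mean and variance to a joint Gaussian, at cubic cost per sweep. They report accurate marginals for regression models with many correlated predictors. Their general accuracy theory concerns two blocks in the large-sample limit, and they leave the multi-component and non-conjugate cases open. The underlying question is whether global second moments and small local integrals contain enough information to recover the marginals of a high-dimensional posterior.

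Existing answers restrict either the dimension or the design. Dehaene and Barthelmé (2018) study EP in fixed dimension. Katsevich and Rigollet (2024) and Katsevich and Katsevich (2026) allow $p$ to grow, but more slowly than the sample size $n$. Mukherjee and Sen (2022) justify mean-field variational Bayes when the off-diagonal part of the Gram matrix has squared Frobenius norm $o(p)$. For $p$ proportional to $n$, sharper approximations have been justified for independent Gaussian predictors (Celentano et al., 2023; Sáenz and Sur, 2026) and for rotationally invariant designs at high temperature (Li et al., 2022). Montanari and Ren (2026) treat deterministic interactions and show that the free energy of an Ising model is local under a spectral condition. They assume bounded absolute row sums, which excludes typical dense designs. None of these results covers a general design in which each predictor has a few strong correlations and very many weak ones.

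Here we answer the question for well-conditioned log-concave models, with no further condition on the design or the data. We replace the Gaussian factor of the posterior by a sparse one and keep the non-Gaussian factors. This gives a *reference posterior* whose moments can be computed locally. We then restore the true Gaussian factor by a conjugate update, as though the reference were Gaussian, and adjust the reference until this update changes no individual moment by much.

The paper makes three contributions. First, we identify the term that coordinatewise Gaussian updates omit and prove that it is always nearly sparse (Theorem 1). Second, we bound the error in marginals, means, covariances and log marginal likelihood by a computable moment discrepancy, for any reference and at a dimension-free polynomial rate (Theorem 2). Third, we give an algorithm that reduces this discrepancy, either for a given partition into blocks (Theorem 3) or with adaptively chosen neighbourhoods. The adaptive version reaches any prescribed accuracy for every design in cubic time (Theorem 4).

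The moment equations themselves are not new. They are the structured expectation consistent equations of Opper and Winther (2005). Their counterparts in physics are the reference systems of Potthoff (2003) and the cluster methods reviewed by Maier et al. (2005), which take locality of the omitted term, the self-energy, as an approximation. Our proofs use an interpolation device of Meyers (1963), a Hamilton–Jacobi view of free energies as in Mourrat (2021), and an energy increment argument of the kind used by Frieze and Kannan (1999). The smoothing representation is that of Bauerschmidt and Bodineau (2019), and the local use of Langevin dynamics follows Montanari and Ren (2026).

Section 2 describes the model and the omitted term. Section 3 presents the method and its guarantees. Section 4 gives examples, and Section 5 discusses limitations. The proofs of the theorems are in the Supplementary Material.

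## 2 Gaussian moment propagation

We write $|v|_s$ for the $\ell_s$ norm and $|v|=|v|_2$. For matrices, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Let $\mathcal M[a,b]$ be the set of symmetric matrices with spectrum in $[a,b]$. The Frobenius projection onto this set, $\operatorname{clip}_{[a,b]}$, truncates eigenvalues. The *degree* of a matrix is the largest number of nonzero entries in a row.

Consider the posterior

$$
\pi(\theta)=Z^{-1}\exp\Big\{-\tfrac12\theta^TA\theta-\sum_{k=1}^pU_k(\theta_k)\Big\},\qquad\theta\in\mathbb R^p, \tag{1}
$$

under the following assumptions.

- **(A1)** $A\in\mathcal M[1,\kappa]$.
- **(A2)** Each $U_k$ is smooth, with $1\le U_k''\le\kappa$ and $|U_k'''|\le\kappa$.

Linear terms are absorbed into the $U_k$ and are unrestricted. Section 4 shows that models with non-smooth log-concave factors reduce to this form. Throughout, $K\ge1$ and $\gamma\in(0,1]$ depend only on $\kappa$ and may change from line to line.

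A *reference* is a density

$$
r(\theta)=Z_r^{-1}\exp\Big\{-\tfrac12\theta^TB\theta+c^T\theta-\sum_kU_k(\theta_k)\Big\},\qquad B\in\mathcal M[0,\kappa],\quad c\in\mathbb R^p. \tag{2}
$$

We denote its mean by $m$ and its covariance by $C$. The posterior is the case $(B,c)=(A,0)$.

### 2.1 The term omitted by coordinatewise updates

A GMP update of $\theta_k$ multiplies the current Gaussian by a function of $\theta_k$ alone, so it changes only one diagonal entry of the precision matrix. For (1), the Laplace, Gaussian variational and EP approximations all have precision $A$ plus a diagonal matrix. Coordinatewise GMP started from any of them keeps this form forever.

The exact precision of (2) is $B+S$, where

$$
S=C^{-1}-B .
$$

Standard inequalities give $S\in\mathcal M[1,\kappa]$ (Supplementary Section A). In general $S$ is not diagonal, and increasing $p$ does not help, as is seen from $p/2$ independent copies of a correlated pair. The spectral bound also allows the off-diagonal part of $S$ to be spread over all $p^2$ entries, in which case no local calculation could recover it. The first theorem rules this out.

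**Theorem 1.** *Assume (A2). There is an $s\in(1,2)$, depending only on $\kappa$, such that every density (2) satisfies*

$$
|Sv|_s\le K|v|_s\qquad\text{for all }v\in\mathbb R^p .
$$

*In particular, keeping only the $\ell$ largest entries of any row of $S$ changes that row by at most $K\ell^{1/2-1/s}$ in Euclidean norm.*

Neither $B$ nor $C$ need have any such property.

## 3 Moment propagation from a reference posterior

### 3.1 The propagation identity

The posterior is proportional to $r(\theta)\exp\{-\frac12\theta^T(A-B)\theta-c^T\theta\}$. Replacing $r$ by $N(m,C)$ in this product gives the propagated moments

$$
\Sigma=(A+S)^{-1},\qquad \mu=m-\Sigma\{(A-B)m+c\}, \tag{3}
$$

and the estimate

$$
\log\widehat Z=\log Z_r-\tfrac12m^T(A-B)m-c^Tm+\tfrac12\log\det(\Sigma C^{-1})+\tfrac12(\mu-m)^T\Sigma^{-1}(\mu-m). \tag{4}
$$

We approximate the marginal $\pi_k$ by the marginal $q_k=r_k$ of the reference, and measure the error by

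$$
\mathrm{Err}=\frac1p\Big\{\sum_k\mathrm{TV}(q_k,\pi_k)+|\mu-\mathbb E_\pi\theta|^2+\|\Sigma-\mathbb V_\pi\theta\|_F^2+|\log\widehat Z-\log Z|\Big\}.
$$

The first term is one minus the average of the accuracy scores used by Ormerod et al. (2022). Define the *moment discrepancy*

$$
\mathcal D=\frac1p|\mu-m|^2+\Delta(\Sigma-C),\qquad\text{where}\quad\Delta(E)=\frac1p\sum_k\max_j|E_{kj}| .
$$

**Theorem 2.** *Assume (A1) and (A2). Every reference satisfies $\mathrm{Err}\le K(\mathcal D+\mathcal D^\gamma)$.*

The theorem does not require $r$ to be close to $\pi$. If the entries of $\Sigma-C$ have size $p^{-1/2}$, then $\Delta$ tends to zero although $\|\Sigma-C\|_F^2$ is of order $p$. The Gaussian formula (3) then reproduces a leading-order change in the covariance of a non-Gaussian distribution.

When $B$ is diagonal, matching the means and variances in (3) to those of $r$ gives the EP equations, and $\mathcal D$ is small only if the fitted correlations are small. A general reference can absorb the strong correlations, so that only weak ones are left to (3).

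### 3.2 The algorithm

Start from a point at which the gradient of $\log\pi$ has norm at most $\sqrt p$. Gradient ascent finds one in a number of steps logarithmic in the initial gradient. Move the origin there, so that $\sum_kU_k'(0)^2\le p$, and normalize so that $U_k(0)=0$.

For a graph $\mathcal G$ on $\{1,\dots,p\}$ that includes all loops, let $X|_{\mathcal G}$ be $X$ with the entries outside $\mathcal G$ set to zero. Fix an integer $N$ and a small damping factor $\eta=\eta(\kappa)$. Set $(B,c)=(0,0)$ and carry out sweeps $j=0,\dots,N$ as follows.

1. *Local step.* Compute the moments $\widehat m$ and $\widehat C$ of the reference.

2. *Gaussian step.* Starting from $T^{(0)}=0$, compute for $i=0,\dots,N-1$
$$
X=T^{(i)}+(A+T^{(i)})^{-1}-\widehat C,\qquad T^{(i+1)}=\operatorname{clip}_{[0,3\kappa]}(X|_{\mathcal G}). \tag{5}
$$
Let $T$ be the iterate $T^{(i)}$ for which $\|T^{(i+1)}-T^{(i)}\|_F$ is smallest.

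3. *Propagation step.* Put $B^+=\operatorname{clip}_{[0,\kappa]}(\widehat C^{-1}-T)$ and $c^+=(B^+-A)\widehat m$. Replace $(B,c)$ by $(1-\eta)(B,c)+\eta(B^+,c^+)$.

Among the references entering sweeps $0,\dots,N-1$, return the one that minimizes $\|B^+-B\|_F^2+|(A-B)\widehat m+c|^2$, together with (3) and (4). Step 2 is a constrained form of covariance selection (Dempster, 1972).

### 3.3 Fixed blocks

Suppose that $\mathcal G$ joins the coordinates within each block of a partition. Every reference is then a product over blocks, so the local step consists of one set of integrals per block. Write $\Sigma^{\mathrm{off}}$ for $\Sigma$ with its diagonal blocks set to zero.

**Theorem 3.** *Assume (A1) and (A2). For every partition, the algorithm with exact block integrals satisfies*

$$
\mathrm{Err}\le K\{N^{-1}+\Delta(\Sigma^{\mathrm{off}})\}^\gamma .
$$

*The constants do not depend on the number or sizes of the blocks.*

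### 3.4 Arbitrary designs

If the strong correlations form an expander graph, no partition into small blocks will do. We therefore let each use of (5) have its own graph, initially consisting of loops only. After a run we check whether any graph discarded a substantial mass of non-negligible entries. If so, we add those entries and run again. All references have bounded degree, and their moments are computed on overlapping neighbourhoods. Supplementary Section D gives the precise rules.

**Theorem 4.** *For every $\varepsilon>0$ and $\kappa$ there is an $L=L(\varepsilon,\kappa)$ with the following property. For every $p$ and every posterior satisfying (A1) and (A2), the adaptive algorithm, started as in Section 3.2, returns approximations with $\mathrm{Err}\le\varepsilon$. It is deterministic and uses at most $Lp^3$ arithmetic operations and $Lp$ integrals of dimension at most $L$. Each $q_k$ is given by an integral of dimension at most $L$.*

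The order in $p$ is that of one GMP sweep. The bound on $L$ supplied by the proof is of tower type, so Theorem 4 shows what the approach can achieve but does not give a practical running time. Section 4.3 obtains a polynomial rate for serially correlated predictors.

## 4 Examples

### 4.1 Non-smooth factors and the Bayesian Lasso

Let $x$ have density proportional to $\exp(-\frac12x^TQx)\prod_kt_k(x_k)$, where $Q\in\mathcal M[a,b]$, $a>0$, and the $t_k$ are arbitrary log-concave functions. Put $M=2b$ and $F=MI-Q$, and introduce $\theta\mid x\sim N(Fx,F)$. Given $\theta$, the $x_k$ are independent with densities

$$
p(x_k\mid\theta_k)=t_k(x_k)\exp\{\theta_kx_k-\tfrac12Mx_k^2-\psi_k(\theta_k)\}.
$$

The Poincaré inequality gives $0\le\psi_k''\le M^{-1}$ and $|\psi_k'''|\le2M^{-3/2}$. Let $2\lambda=(M-a)^{-1}-M^{-1}$. The density of $\theta$ is (1) with

$$
A=F^{-1}-(M^{-1}+\lambda)I,\qquad U_k(u)=\tfrac12(M^{-1}+\lambda)u^2-\psi_k(u).
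$$

Here $A\succeq\lambda I$ and $U_k''\ge\lambda$. Hence $\lambda^{1/2}\theta$ satisfies (A1) and (A2), with $\kappa$ depending only on $b/a$.

We approximate the marginal of $x_k$ by $\int p(x_k\mid\theta_k)q_k(\theta_k)\,d\theta_k$, the conditional averaging step of Ormerod et al. (2022). This cannot increase total variation error. The moments are recovered from $\mathbb Ex=F^{-1}\mathbb E\theta$ and $\mathbb Vx=F^{-1}(\mathbb V\theta)F^{-1}-F^{-1}$, and the two normalizing constants differ by a known Gaussian factor.

The Bayesian Lasso with fixed hyperparameters has $Q=X^TX/\sigma^2$, and each $t_k$ is an exponentially tilted Laplace density. Theorem 4 thus applies to every design with bounded condition number and every response. With an elastic net prior, a bound on $\|X\|$ suffices and $p$ may exceed $n$.

### 4.2 Probit and logistic regression

Suppose that $\beta\sim N(0,I)$, that $\|X\|$ is bounded and that $n=O(p)$. For probit regression, let $z$ be the latent vector of Albert and Chib (1993). Then $x=(\beta,z)$ has the form of Section 4.1, with $x^TQx=|\beta|^2+|z-X\beta|^2$ and indicator factors for the signs of the $z_i$. Theorem 4 applies.

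For logistic regression, replace the linear predictor by $z\mid\beta\sim N(X\beta,vI)$ with $v\le1$. This again has the form of Section 4.1. A log-likelihood term $f$, which satisfies $|f'|\le1$ and $-\frac14\le f''\le0$, becomes $f_v(u)=\log\mathbb E\exp f(u+\sqrt v\,\xi)$ with $\xi\sim N(0,1)$. We have $-\frac14\le f_v''\le0$ and $|f_v'-f'|=O(\sqrt v)$. By Section A, the posterior of $\beta$ moves by $O(\sqrt{vp})$ in Wasserstein distance, so its marginals move by $O(v^{1/8})$ on average in total variation. Choosing $v$ in terms of $\varepsilon$ extends the marginal guarantee of Theorem 4 to this model.

### 4.3 Correlated predictors

**Corollary 1.** *Let $X=W\Omega^{1/2}$, where $W$ has independent $N(0,1/n)$ entries, $\Omega\in\mathcal M[1/b,b]$ and $1/b\le p/n\le b$. Take $Q=X^TX+I$ in Section 4.1, and fix a partition into blocks of size at most $\ell$. With probability at least $1-2e^{-n/K}$, simultaneously for all log-concave factors $t_k$, the block algorithm satisfies*

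$$
\mathrm{Err}\le K\Big\{N^{-1}+p^{-1/2}\|\Omega^{\mathrm{off}}\|_F+\sqrt{\ell\log n/n}\Big\}^\gamma ,
$$

*where $K$ and $\gamma$ depend only on $b$.*

The response enters only through the $t_k$, so no model for it is assumed. For $\Omega_{jk}=\rho^{|j-k|}$ with fixed $|\rho|<1$, take consecutive blocks of length $\ell\le n^{1/3}$ and $N\ge\ell$. The error is then $O(\ell^{-\gamma/2})$, uniformly in the dimension.

## 5 Conclusion

For well-conditioned log-concave regression models, a global covariance matrix and integrals of bounded dimension determine the posterior marginals to any fixed average accuracy. The reason is that the non-Gaussian factors contribute a nearly sparse matrix to the posterior precision. Strong correlations must be handled inside the local integrals, while weak ones can be handled by Gaussian algebra however numerous they are.

The guarantees are averages over coordinates, and a small fraction of marginals may be poorly approximated. We have assumed fixed hyperparameters and a bounded condition number, and we have not tested the algorithm numerically. The main open question is whether integrals of dimension polynomial in $1/\varepsilon$ suffice for every design.

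---

# Supplementary Material

## A Moment results

Let $\nu\propto e^{-V}$, where $V$ is smooth and $H=\nabla^2V\in\mathcal M[a,M]$ everywhere, with $a\ge1/2$. In Sections A and B, constants depend only on $M$. Write $\mathcal L\phi=\nabla V^T\nabla\phi-\operatorname{tr}\nabla^2\phi$. This operator acts on vector fields componentwise.

**Variance bounds.** The Cramér–Rao inequality and the inequality of Brascamp and Lieb (1976) give

$$
(\mathbb EH)^{-1}\preceq\mathbb V\theta\preceq\mathbb E(H^{-1}),\qquad \mathbb V\phi\le a^{-1}\mathbb E|\nabla\phi|^2. \tag{6}
$$

For a reference, this implies $S\in\mathcal M[1,\kappa]$ and $C\in\mathcal M[1/(2\kappa),1]$.

**Integration by parts.** We have $\mathbb E\nabla V=0$, $\mathbb E(\theta^T\nabla V)=p$ and $\mathbb E(\partial_kV)^2=\mathbb EH_{kk}$. If $a=1$, the second identity gives $(\mathbb E|\theta|^2)^{1/2}\le|\nabla V(0)|+\sqrt p$. Also,

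$$
\operatorname{Cov}(\phi,\mathcal L\phi)=\mathbb E|\nabla\phi|^2,\qquad \mathbb E(\mathcal L\phi)^2=\mathbb E\{\|\nabla^2\phi\|_F^2+\nabla\phi^TH\nabla\phi\}.
$$

If $\phi$ is quadratic, (6) gives $\|\nabla^2\phi\|_F^2\le M\,\mathbb E|\nabla\phi|^2$. The Cauchy–Schwarz inequality then yields

$$
\mathbb V\phi\ge(2M)^{-1}\mathbb E|\nabla\phi|^2\qquad(\phi\text{ quadratic}). \tag{7}
$$

**Covariance representation** (Helffer and Sjöstrand, 1994). The operator $\mathcal L+H$ is invertible on $L^2(\nu;\mathbb R^p)$, and for every constant vector $v$,

$$
(\mathbb V\theta)\,v=\mathbb E\{(\mathcal L+H)^{-1}v\}. \tag{8}
$$

**Smoothing.** A marginal density satisfies $\int|\nu_k'|\le\mathbb E|\partial_kV|\le\sqrt M$. Convolution with $N(0,h^2)$ therefore moves it by at most $Kh$ in total variation. For two such marginals, let $d_k$ be the supremum of the difference of their integrals of $g$, over smooth $g$ with $|g'|,|g''|,|g'''|\le1$. Smoothing an indicator gives $\mathrm{TV}\le K(h+h^{-3}d_k)$ for $h\le1$. Hence

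$$
\mathrm{TV}\le Kd_k^{1/4}. \tag{9}
$$

**Langevin bounds.** Let $a=1$, and let $W_2$ denote Wasserstein distance. Synchronous coupling of Langevin diffusions shows that changing $\nabla V$ by at most $e$ everywhere moves $\nu$ by at most $e$ in $W_2$. Next, let $Y^{i+1}=Y^i-h\nabla V(Y^i)+\sqrt{2h}\,\xi^i$, with independent standard Gaussian vectors $\xi^i$, $Y^0=0$ and $h\le1/M$. Theorem 1 of Dalalyan and Karagulyan (2019) gives

$$
W_2(Y^i,\nu)\le(1-h)^iW_2(Y^0,\nu)+2M\sqrt{hp}. \tag{10}
$$

Each step is $(1-h)$-Lipschitz in the state, so the Gaussian Poincaré inequality gives $\mathbb VY^i\preceq2I$. For any random vectors $Y$ and $Y'$, we have $\|\operatorname{Cov}(Y,Y')\|_F^2\le\mathbb E|Y|^2\,\|\mathbb VY'\|$. Applying this under an optimal coupling gives

$$
\|\mathbb VY^i-\mathbb V_\nu\theta\|_F\le3W_2(Y^i,\nu). \tag{11}
$$

## B Statement and proof of Theorem 1

We prove a slightly more general statement, which is needed in Section C.

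*Let $V(\theta)=\frac12\theta^TP\theta+\sum_kU_k(\theta_k)$, with smooth $U_k$ satisfying $|U_k''|,|U_k'''|\le M$. Put $D=\operatorname{diag}\{U_k''(\theta_k)\}$, and suppose that $H=P+D\in\mathcal M[1/2,M]$ everywhere. Then there is a $q=q(M)>2$ such that $S=(\mathbb V\theta)^{-1}-P$ has norm at most $K$ as an operator on $\ell_q$.*

**Proof.** For a vector field $f$, define

$$
\mathcal Tf=(M+\mathcal L)^{-1}\big[(MI-H)f-\mathbb E\{(MI-H)f\}\big].
$$

This field has mean zero, and $\mathcal T$ has norm at most $\varrho=1-1/(2M)$ on $L^2(\nu;\mathbb R^p)$. For a constant vector $u$, put $w=\sum_{j\ge0}\mathcal T^ju$. Then $\mathbb Ew=u$ and $w-u=\mathcal Tw$. Applying $M+\mathcal L$ to the last identity gives

$$
(\mathcal L+H)w=\mathbb E(Hw)=Pu+\mathbb E(Dw).
$$

The right-hand side is constant, so by (8) it equals $(\mathbb V\theta)^{-1}u$. Therefore

$$
S=\sum_{j\ge0}S_j,\qquad S_ju=\mathbb E(D\,\mathcal T^ju),\qquad\|S_j\|\le M\varrho^j. \tag{12}
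$$

We next bound $S_j$ on $\ell_4$. The matrix $P$ need not be bounded on $\ell_4$, so we work with Jacobians. Let $\|J\|_{(4)}=\|JJ^T\|_F^{1/2}$ be the Schatten norm. For a bounded field $f$ with bounded continuous Jacobian, set

$$
n_0(f)=(\mathbb E|f|_4^4)^{1/4},\qquad n_1(f)=(\mathbb E\|\nabla f\|_{(4)}^4)^{1/4}.
$$

We use three facts.

(i) If $\mathbb Ef=0$, then $n_0(f)\le Kn_1(f)$. Indeed, applying (6) to $f_k^2$ and to $f_k$ gives

$$
\mathbb Ef_k^4\le8\,\mathbb E(f_k^2|\nabla f_k|^2)+4(\mathbb E|\nabla f_k|^2)^2\le\tfrac12\mathbb Ef_k^4+36\,\mathbb E|\nabla f_k|^4 .
$$

The numbers $|\nabla f_k|^2$ are the diagonal entries of $\nabla f\,\nabla f^T$, so $\sum_k|\nabla f_k|^4\le\|\nabla f\|_{(4)}^4$.

(ii) The Jacobian of $(MI-H)f$ is $(MI-H)\nabla f-\operatorname{diag}(U_k'''f_k)$. Hence $n_1\{(MI-H)f\}\le M\{n_1(f)+n_0(f)\}$.

(iii) Let $Y_t$ be the diffusion with generator $-\mathcal L$ started at $\theta$. Its derivative $J_t$ with respect to $\theta$ solves $\dot J_t=-H(Y_t)J_t$, so $\|J_t\|\le1$. Moreover,

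$$
\nabla(M+\mathcal L)^{-1}f(\theta)=\int_0^\infty e^{-Mt}\,\mathbb E\{\nabla f(Y_t)J_t\}\,dt .
$$

Jensen's inequality and the invariance of $\nu$ give $n_1\{(M+\mathcal L)^{-1}f\}\le n_1(f)/M$.

These formulas also show that $\mathcal T$ preserves the class of fields considered. By (ii) and (iii), $n_1(\mathcal Tf)\le n_1(f)+n_0(f)$, and by (i), $n_0(\mathcal Tf)\le Kn_1(\mathcal Tf)$. Since $n_1(u)=0$ and $n_0(u)=|u|_4$, induction gives $|S_ju|_4\le K^{j+1}|u|_4$.

Let $1/q=(1-\vartheta)/2+\vartheta/4$. By (12) and the Riesz–Thorin theorem, the norm of $S_j$ on $\ell_q$ is at most a constant times $(\varrho^{1-\vartheta}K^\vartheta)^j$. This is summable when $\vartheta>0$ is small enough. ∎

As $S$ is symmetric, the same bound holds on $\ell_s$, where $1/s+1/q=1$. In particular, each row has $\ell_s$ norm at most $K$. Its $\ell$th largest entry is then at most $K\ell^{-1/s}$, which gives the truncation bound in Theorem 1.

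If $\|E\|\le1$, each row $E_k$ satisfies $|E_k|_q\le|E_k|_\infty^{1-2/q}$. The inequalities of Hölder and Jensen give the consequence that we use below:

$$
|\langle S,E\rangle|\le Kp\,\Delta(E)^{1-2/q}. \tag{13}
$$

## C Proof of Theorem 2

We move the Gaussian covariance along the segment from $C$ to $\Sigma$. By (13), a suitable free energy changes along this segment only at second order in its own gradient. A maximum principle then shows that the gradient, which starts at zero, remains small.

### C.1 Densities with a prescribed mean

Fix smooth functions $g_k$ with $|g_k'|,|g_k''|,|g_k'''|\le1$. For $P\in\mathcal M[-1/4,\kappa+1]$, $z\in\mathbb R^p$ and $|\alpha|_\infty\le1/4$, define

$$
f(P,z,\alpha)=-\min_{h\in\mathbb R^p}\log\int\exp\Big\{h^T\xi-\tfrac12\xi^TP\xi-\sum_k(U_k+\alpha_kg_k)(z_k+\xi_k)\Big\}d\xi .
$$

The potential has Hessian in $\mathcal M[1/2,2\kappa+2]$. By (6), the logarithm of the integral is strongly convex in $h$. At the minimizer $\xi$ has mean zero, so $\theta=z+\xi$ has mean $z$. Denote its covariance by $\widetilde C$. Differentiating, and using $\mathbb E\nabla V=0$, gives

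$$
\nabla_Pf=\tfrac12\widetilde C,\qquad\nabla_zf=h,\qquad\partial_{\alpha_k}f=\mathbb Eg_k(\theta_k). \tag{14}
$$

The gradient of $f$ is $K$-Lipschitz when matrices carry the Frobenius norm. To see this, write $\widetilde U_k=U_k+\alpha_kg_k$. At the minimizer, the second derivative of the logarithm in the direction $(\dot h,\dot P,\dot z,\dot\alpha)$ is

$$
\mathbb V\Big\{\dot h^T\xi-\tfrac12\xi^T\dot P\xi-\sum_k(\dot z_k\widetilde U_k'+\dot\alpha_kg_k)\Big\}-\sum_k\mathbb E(\dot z_k^2\widetilde U_k''+2\dot z_k\dot\alpha_kg_k').
$$

Since $\mathbb E|\dot P\xi|^2\le2\|\dot P\|_F^2$, (6) bounds its absolute value by $K(|\dot h|^2+\|\dot P\|_F^2+|\dot z|^2+|\dot\alpha|^2)$. The Hessian of $-f$ is the Schur complement with respect to the $h$ block. That block is $\widetilde C\succeq I/K$, so the Schur complement is bounded too.

### C.2 A differential inequality

Put $E=\Sigma-C$ and $G_t=C+tE$ for $0\le t\le1$. Both $C$ and $\Sigma$ lie between $(\kappa I+S)^{-1}$ and $S^{-1}$, and hence so does $G_t$. Thus $\|E\|\le1$ and $G_t^{-1}-S\in\mathcal M[0,\kappa]$. Choose $\rho_0=\rho_0(\kappa)>0$ so that $(G_t+X)^{-1}-S\in\mathcal M[-1/4,\kappa+1]$ for all symmetric $X$ with $\|X\|\le\rho_0$.

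For $G=G_t+X$ and $\omega=(z-m,\alpha)$, define

$$
\mathcal W(G,\omega)=2f(G^{-1}-S,z,\alpha)+\log\det G .
$$

Let $R=\widetilde C^{-1}-G^{-1}$. By (14),

$$
\nabla_G\mathcal W=G^{-1}(G-\widetilde C)G^{-1}=R\widetilde CG^{-1}=R-R\widetilde CR. \tag{15}
$$

The first expression, with Section C.1, shows that $\|\nabla_G\mathcal W\|\le K$ and that $\nabla\mathcal W$ is $K$-Lipschitz. The second shows that $\|R\|_F\le K\|\nabla_G\mathcal W\|_F$.

Now $R=\{\widetilde C^{-1}-(G^{-1}-S)\}-S$ is a difference of two matrices to which (13) applies. The last expression in (15) therefore gives

$$
|\langle E,\nabla_G\mathcal W\rangle|\le e_*+K\|\nabla_G\mathcal W\|_F^2,\qquad e_*=Kp\,\Delta(E)^{1-2/q}. \tag{16}
$$

Write $x=(X,\omega)$ and $|x|^2=\|X\|_F^2+|\omega|^2$, and set

$$
u(t,x)=\mathcal W(G_t+X,\omega)-\mathcal W(C,0)-\omega^T\nabla_\omega\mathcal W(C,0).
$$

At $t=0$ and $x=0$ the density of Section C.1 is $r$, so $u$ and $\nabla_xu$ both vanish there.

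### C.3 Propagation of the gradient bound

We claim that

$$
|u(1,0)|+|\nabla_xu(1,0)|^2\le Ke_*. \tag{17}
$$

Choose $\Lambda=\Lambda(\kappa)\ge1$ so that $\nabla_xu$ is $\Lambda$-Lipschitz in $x$ and

$$
|\partial_tu|\le e_*+\Lambda\|\nabla_Xu\|_F^2,\qquad\|\nabla_Xu\|\le\Lambda\rho_0,\qquad|\nabla_\alpha u(t,0)|_\infty\le\Lambda .
$$

The last bound is available because each component compares the means of a 1-Lipschitz function under two laws with the same mean and bounded variances.

Let $e(t)=|u(t,0)|+|\nabla_xu(t,0)|^2/\Lambda$. Take $t_0<t_1\le\min\{1,t_0+1/(16\Lambda^2)\}$. Taylor's theorem gives $|u(t_0,x)|\le e(t_0)+\Lambda|x|^2$.

Fix $\omega$, a sign and a number $e'>e_*$. Put $\lambda(t)=\Lambda+16\Lambda^3(t-t_0)$, which lies in $[\Lambda,2\Lambda]$. Maximize

$$
\varphi(t,X)=\pm u(t,X,\omega)-\lambda(t)\|X\|_F^2-e'(t-t_0)
$$

over $t\in[t_0,t_1]$ and $\|X\|\le\rho_0$. At a maximizer, $\langle\pm\nabla_Xu-2\lambda X,\,X'-X\rangle\le0$ for every feasible $X'$. The choice $X'=\pm\nabla_Xu/(2\lambda)$ is feasible, so $\pm\nabla_Xu=2\lambda X$. At that point,

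$$
\partial_t\varphi\le e_*-e'+(4\Lambda\lambda^2-16\Lambda^3)\|X\|_F^2<0 .
$$

The maximum must therefore be attained at $t=t_0$. Letting $e'\downarrow e_*$ and writing $\bar e=e(t_0)+e_*$, we obtain

$$
|u(t_1,x)|\le\bar e+2\Lambda|x|^2\qquad\text{for every feasible }x.
$$

In particular, $|u(t_1,0)|\le\bar e$. Let $v=\nabla_xu(t_1,0)$. The point $x=v/(5\Lambda)$ is feasible, and

$$
\frac{|v|^2}{5\Lambda}\le u(t_1,x)-u(t_1,0)+\frac\Lambda2|x|^2\le2\bar e+\frac{|v|^2}{10\Lambda}.
$$

Hence $e(t_1)\le21\{e(t_0)+e_*\}$. Since $e(0)=0$, applying this $\lceil16\Lambda^2\rceil$ times proves (17).

### C.4 Completion of the proof

At $t=1$ and $x=0$ we have $P=A$ and $z=m$. The corresponding density is $\pi'\propto\pi(\theta)\exp(b^T\theta)$, where $b=h+Am$. For $r$, the value of $h$ is $c-Bm$. Equations (14), (15) and (17) give

$$
\|\mathbb V_{\pi'}\theta-\Sigma\|_F^2+\sum_k(\mathbb E_{\pi'}g_k-\mathbb E_rg_k)^2+|b-(A-B)m-c|^2\le Ke_* .
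$$

By (3), $|b|^2\le Ke_1$, where $e_1=e_*+|\mu-m|^2$.

Every exponential tilt of $\pi$ has covariance at most $I$, so $|\mathbb E_\pi\theta-m|\le|b|$. Also, $\pi$ is the density of Section C.1 with parameters $(A,\mathbb E_\pi\theta,0)$. The Lipschitz continuity of (14) therefore yields

$$
|\mathbb E_\pi\theta-\mu|^2+\|\mathbb V_\pi\theta-\Sigma\|_F^2+\sum_k(\mathbb E_\pi g_k-\mathbb E_rg_k)^2\le Ke_1 .
$$

The $g_k$ were arbitrary. Thus (9) and Jensen's inequality give $p^{-1}\sum_k\mathrm{TV}(r_k,\pi_k)\le K(e_1/p)^{1/8}$.

Finally, the definition of $f$ gives

$$
\log Z_r=-f(B,m,0)-\tfrac12m^TBm+c^Tm,
$$

$$
\log Z=-f(A,m,0)-\tfrac12m^TAm+\log\mathbb E_{\pi'}e^{-b^T(\theta-m)} .
$$

The last term lies in $[0,|b|^2/2]$. Substitution in (4) shows that $|\log\widehat Z-\log Z|\le\frac12|u(1,0)|+Ke_1\le Ke_1$. These bounds prove the theorem. ∎

## D Proof of Theorems 3 and 4

Put $\delta=1/N$. The symbol $\zeta$ denotes a quantity of the form $K\delta^\gamma$, which may change from line to line. In this section, *bounded* means bounded in terms of $\kappa$ and $N$ only. Sections D.1 and D.2 specify the adaptive algorithm. With fixed blocks, all steps are carried out exactly.

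### D.1 Implementation with sparse matrices

Whenever the algorithm clips a sparse matrix or inverts $\widehat C$, we replace the scalar function by a Bernstein polynomial that is uniformly within $\delta$ of it on an interval containing the spectrum. Such a polynomial takes values in the range of the function, so all spectral constraints hold exactly. The Frobenius error is at most $\delta\sqrt p$. In (5) we have $\|X\|\le K$, so the spectrum of $X|_{\mathcal G}$ is controlled by the degree of $\mathcal G$. These operations take matrices of bounded degree to matrices of bounded degree.

For the local step, use the chain $Y^i$ of Section A with target $r$. Let $\widehat m=\mathbb EY^i$, and obtain $\widehat C$ by clipping $\mathbb VY^i$ to $[1/(2\kappa),1]$. We have $(\mathbb E_r|\theta|^2)^{1/2}\le|c|+2\sqrt p$, and induction over the sweeps gives $|c|\le K^j\sqrt p$ in sweep $j$. By (10) and (11), a step size and a bounded number of steps can be fixed in advance so that

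$$
|\widehat m-m|+\|\widehat C-C\|_F\le K\delta\sqrt p. \tag{18}
$$

No simulation is involved. The coordinate $Y_k^i$ is an explicit function of the Gaussian variables at vertices within distance $i$ of $k$ in the graph of $B$. Coordinates more than $2i$ apart are independent. If $B$ has bounded degree, then so does $\widehat C$, and the step requires $O(p)$ integrals of bounded dimension.

### D.2 Choice of the graphs

After a run, let $d$ be the maximum of $N^2$ and the degrees of all the matrices $T^{(i)}$ and $\widehat C$. A *test matrix* is a matrix $\operatorname{clip}_{[0,3\kappa]}(T+Y)$, where $T$ and $\widehat C$ come from one sweep and $Y$ is one of

$$
Y_1=-(3\kappa)^{-1}T^{1/2}(T^{1/2}\widehat CT^{1/2}-I)_+T^{1/2},\qquad Y_2=\{(\kappa I+T)^{-1}-\widehat C\}_+,
$$

or any symmetric matrix of degree at most $2d$ with $\|Y\|\le3\kappa$. Here $(\cdot)_+$ is the spectral positive part. Every iterate $T^{(i)}$ of every sweep is a test matrix.

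These are fixed compositions of products and continuous functions of matrices with norm at most $K$. By the Weierstrass theorem, each is within $\delta$ in spectral norm of a polynomial in those matrices of some degree $k=k(\kappa,N)$. Consequently, the difference between a test matrix and an iterate is within $\delta$ of a matrix of degree at most $d_*=(6d)^k$.

Put $\tau=\delta/\sqrt{d_*}$. Call a use of (5) *deficient* if the entries of $X$ that lie outside $\mathcal G$ and exceed $\tau$ in absolute value have sum of squares greater than $\delta^2p$. If there is a deficient use, add these entries to the graph of the first one, leave the other graphs unchanged, and run again. Otherwise stop.

To see that this terminates, assign to each use of (5) the integer $\lfloor\|X|_{\mathcal G}\|_F^2/(\delta^2p)\rfloor$, which is at most $KN^2$. A refinement does not change the earlier uses or the input $X$ of the refined use, and it increases the integer of that use. The list of integers thus increases in lexicographic order, so the number of runs is bounded. Each refinement adds at most $K/\tau^2$ edges at each vertex, because the rows of $X$ have norm at most $K$. All degrees therefore remain bounded. This gives the operation counts in Theorem 4.

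In the last run, every use of (5) satisfies

$$
\langle X-T^{(i+1)},\,T'-T^{(i+1)}\rangle\le K\delta p\qquad\text{for every test matrix }T'. \tag{19}
$$

With $X|_{\mathcal G}$ in place of $X$, this is the projection inequality for clipping, up to the polynomial error. The remainder $X-X|_{\mathcal G}$ is the sum of a matrix of Frobenius norm at most $\delta\sqrt p$ and a matrix with entries at most $\tau$. The first contributes at most $K\delta p$. The inner product of the second with any $Y$ of degree at most $d_*$ is at most $\tau\sqrt{pd_*}\,\|Y\|_F=\delta\sqrt p\,\|Y\|_F$. Approximating $T'-T^{(i+1)}$ by such a $Y$ proves (19).

With fixed blocks, we take the test matrices to be all block-diagonal members of $\mathcal M[0,3\kappa]$. Then (18) and (19) hold with zero on the right. The rest of the proof treats both cases.

### D.3 The Gaussian step

Let $\Phi(T,C)=\log\det(A+T)-\langle T,C\rangle$. On $\mathcal M[0,3\kappa]$, its Hessian in $T$ lies between $-1$ and $-(4\kappa)^{-2}$, and $|\Phi(T,\widehat C)|\le Kp$.

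Taking $T'=T^{(i)}$ in (19) shows that one iteration increases $\Phi(\cdot,\widehat C)$ by at least $\frac12\|T^{(i+1)}-T^{(i)}\|_F^2-K\delta p$. The smallest of the $N$ steps thus has squared norm at most $K\delta p$. Put $G=(A+T)^{-1}$. Applying (19) at that step gives

$$
\langle G-\widehat C,\,T'-T\rangle\le\zeta p \tag{20}
$$

for every test matrix $T'$. For each $Y$ that defines a test matrix, it follows that

$$
\langle G-\widehat C,Y\rangle\le\zeta p+\sqrt p\,\operatorname{dist}_F(T+Y,\mathcal M[0,3\kappa]). \tag{21}
$$

We now show that the clipping in the propagation step has little effect:

$$
\|B^+-(C^{-1}-T)\|_F\le\zeta\sqrt p. \tag{22}
$$

Let $F=(T^{1/2}\widehat CT^{1/2}-I)_+$. We have $0\preceq T+Y_1\preceq T$ and $T^{1/2}GT^{1/2}\preceq I$. Hence (21) gives $\|F\|_F^2\le3\kappa\langle G-\widehat C,Y_1\rangle\le\zeta p$. The matrices $T^{1/2}\widehat CT^{1/2}$ and $\widehat C^{1/2}T\widehat C^{1/2}$ have the same spectrum. Therefore $T\preceq\widehat C^{-1}+F_1$ for some $F_1$ with $\|F_1\|_F\le\zeta\sqrt p$.

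It follows that $0\preceq T+Y_2\preceq3\kappa I+F_1$, so the distance in (21) is at most $\zeta\sqrt p$ for $Y=Y_2$. Since $G\succeq(\kappa I+T)^{-1}$, we obtain $\|Y_2\|_F^2\le\langle G-\widehat C,Y_2\rangle\le\zeta p$. Also, $(\widehat C+Y_2)^{-1}-T\preceq\kappa I$ by the definition of $Y_2$.

The two bounds place $\widehat C^{-1}-T$ within $\zeta\sqrt p$ of $\mathcal M[0,\kappa]$. Together with (18), this proves (22).

### D.4 Descent of a free energy

For each sweep, define

$$
\mathcal J=2\,\mathbb E_r\Big(\log r+\sum_kU_k\Big)+m^TAm+\log\det C+\Phi(T,C).
$$

A Gaussian maximizes entropy for a given covariance, and $U_k\ge-U_k'(0)^2/2$. Hence $\mathcal J\ge-Kp$. In the first sweep, $|m|\le2\sqrt p$ and the expectation above equals $-\sum_k\log\int e^{-U_k}\le Kp$. Thus $\mathcal J\le Kp$ initially.

Use primes for the next sweep, and put $m_\Delta=m'-m$ and $C_\Delta=C'-C$. The next matrix $T'$ is a test matrix. By (18), (20) and strong concavity,

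$$
\Phi(T',C)\le\Phi(T,C)-K^{-1}\|T'-T\|_F^2+\zeta p .
$$

Subtracting $\langle T',C_\Delta\rangle$ and completing the square gives

$$
\Phi(T',C')\le\Phi(T,C)-\langle T,C_\Delta\rangle+K\|C_\Delta\|_F^2+\zeta p .
$$

The first term of $\mathcal J$ changes by exactly $2\,\mathrm{KL}(r'\|r)-(\mathbb E_{r'}-\mathbb E_r)(\theta^TB\theta-2c^T\theta)$. Using also the concavity of $\log\det$, we find

$$
\begin{aligned}
\mathcal J'-\mathcal J\le{}&2\,\mathrm{KL}(r'\|r)+\langle C^{-1}-T-B,\,C_\Delta\rangle+2\{(A-B)m+c\}^Tm_\Delta\\
&+K(\|C_\Delta\|_F^2+|m_\Delta|^2)+\zeta p .
\end{aligned}\tag{23}
$$

The update is $r'\propto re^{-\eta\phi}$, where $\phi(\theta)=\frac12\theta^TR\theta-(c^+-c)^T\theta$ and $R=B^+-B$. Put $v=\nabla\phi(m)$ and $\sigma^2=\|R\|_F^2+|v|^2$. By (18) and (22),

$$
\|R-(C^{-1}-T-B)\|_F+|v-(A-B)m-c|\le\zeta\sqrt p. \tag{24}
$$

Each $r_t\propto re^{-t\phi}$ with $0\le t\le\eta$ is a reference. Its moments $m_t$ and $C_t$ satisfy

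$$
\mathbb E_t|\nabla\phi|^2=\operatorname{tr}(RC_tR)+|v+R(m_t-m)|^2 .
$$

The derivative in $t$ of an expectation is minus a covariance with $\phi$. Hence (6) gives $|\dot m_t|+\|\dot C_t\|_F\le K(\sigma+|m_t-m|)$, and so $|m_t-m|+\|C_t-C\|_F\le Kt\sigma$. If $\eta$ is small enough, (6) and (7) now give $\sigma^2/K\le\mathbb V_t\phi\le K\sigma^2$. Integrating over $t$,

$$
\mathrm{KL}(r'\|r)\le K\eta^2\sigma^2,\qquad \langle R,C_\Delta\rangle+2v^Tm_\Delta+m_\Delta^TRm_\Delta=2(\mathbb E_{r'}-\mathbb E_r)\phi\le-\eta\sigma^2/K .
$$

Substituting these bounds and (24) into (23) gives

$$
\mathcal J'-\mathcal J\le-\eta\sigma^2/K+K\eta^2\sigma^2+\zeta\eta\sigma\sqrt p+\zeta p .
$$

Fix a sufficiently small $\eta=\eta(\kappa)$. The right-hand side is then at most $-\sigma^2/K+\zeta p$. Summing over $N$ sweeps shows that one of them has $\sigma^2\le\zeta p$. By (18), the square root of the selection criterion differs from $\sigma$ by at most $K\delta\sqrt p$. The selected sweep therefore also has $\sigma^2\le\zeta p$.

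### D.5 Completion of the proofs

At the selected sweep, (24) gives $\|T-S\|_F+|\mu-m|\le\zeta\sqrt p$. Hence $\|G-\Sigma\|_F\le\zeta\sqrt p$. If $\|Y\|\le1$, then $S+Y\in\mathcal M[0,3\kappa]$. Thus (18) and (21) imply

$$
\langle\Sigma-C,Y\rangle\le\zeta p \tag{25}
$$

for every $Y$ with $\|Y\|\le1$ that defines a test matrix.

*Fixed blocks.* Take $Y$ to be the block-diagonal part of $\Sigma-C$. Then $\|Y\|\le1$, and (25) gives $\|Y\|_F^2\le\zeta p$. Since $\Delta(Y)\le p^{-1/2}\|Y\|_F$ and $C$ is block diagonal, we have $\mathcal D\le\zeta+\Delta(\Sigma^{\mathrm{off}})$. Theorem 3 follows from Theorem 2. ∎

*Adaptive graphs.* For $\rho\ge\delta$, let $E_\rho$ retain the entries of $\Sigma-C$ that exceed $\rho$ in absolute value. The rows of $\Sigma-C$ have norm at most one, so $E_\rho$ has degree at most $\rho^{-2}\le d$ and absolute row sums at most $1/\rho$. We may therefore take $Y=\rho E_\rho$ in (25), which gives $\|E_\rho\|_F^2\le\zeta p/\rho$. Hence

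$$
\Delta(\Sigma-C)\le\rho+(\zeta/\rho)^{1/2}.
$$

Choosing $\rho=\zeta^{1/3}$ yields $\mathcal D\le KN^{-\gamma}$. By Theorem 2, there is an $N=N(\varepsilon,\kappa)$ for which the selected reference has $\mathrm{Err}\le\varepsilon/4$.

It remains to evaluate the outputs for this reference, whose degree and $|c|/\sqrt p$ are bounded. Section D.1 gives its moments to any fixed normalized accuracy. It therefore gives $S$, estimated by $\operatorname{clip}_{[1,\kappa]}(\widehat C^{-1}-B)$, and the quantities in (3).

For $q_k$, use the law of $Y_k^i$ convolved with $N(0,h_0^2)$. By Section A, the average total variation distance from $r_k$ is at most $Kh_0+W_2(Y^i,r)/(h_0\sqrt p)$. This can be made arbitrarily small.

For $Z_r$, consider the references $(tB,tc)$ with $0\le t\le1$. At $t=0$, the log normalizing constant is a sum of logarithms of univariate integrals. Its derivative in $t$ is $\mathbb E_t(c^T\theta-\frac12\theta^TB\theta)$, which is nondecreasing and at most a bounded multiple of $p$ in absolute value. A Riemann sum with a bounded number of local steps gives $p^{-1}\log Z_r$ to any fixed accuracy. Choosing these accuracies in terms of $\varepsilon$ and $\kappa$ proves Theorem 4. ∎

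## E Proof of Corollary 1

Let $\overline W$ be the Frobenius projection of $W$ onto the spectral ball of radius $2+\sqrt b$. Then $\overline W=W$ with probability at least $1-e^{-n/2}$. On this event the spectrum of $Q$ lies in an interval depending only on $b$, and we use that interval in Section 4.1.

Let $\Omega_0$ be the block-diagonal part of $\Omega$. Let $A_0$ be the matrix that Section 4.1 associates with $\Omega_0^{1/2}\overline W^T\overline W\Omega_0^{1/2}+I$. When $\overline W=W$, we have $\|A-A_0\|_F\le K\|\Omega^{\mathrm{off}}\|_F$. Moreover, $\Sigma=(A+S)^{-1}$ for a block-diagonal $S\in\mathcal M[1,\kappa]$. By Theorem 3, it suffices to bound

$$
\Delta_S(W)=\Delta\big[\{(A_0+S)^{-1}\}^{\mathrm{off}}\big]
$$

uniformly over all such $S$.

Fix $S$. The map $W\mapsto(A_0+S)^{-1}$ is $K$-Lipschitz in the Frobenius norm. Changing the signs of the columns of $W$ in one block preserves the law of $W$ and changes the signs of all entries joining that block to the others. Each such entry therefore has mean zero. By Gaussian concentration it is sub-Gaussian with variance proxy $K/n$, so $\mathbb E\Delta_S\le K\sqrt{\log n/n}$.

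The function $\Delta_S$ is $Kp^{-1/2}$-Lipschitz in $W$ and in $S$. It exceeds its mean by $u$ with probability at most $\exp(-npu^2/K)$. The admissible matrices $S$ have an entrywise $n^{-2}$-net of size at most $\exp(Kp\ell\log n)$. A union bound gives

$$
\sup_S\Delta_S(W)\le K\sqrt{\ell\log n/n}
$$

with probability at least $1-e^{-n/K}$. Neither event depends on the factors $t_k$. ∎
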